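\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\Sym}{\mathrm{Sym}}
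\newcommand{\End}{\mathrm{End}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Qp}{Q_{\mathrm{pur}}}
\newcommand{\Qs}{Q_{\mathrm{seed}}}

\title{Discrete versus purified query-access to distributions:\\
a sharp threshold, and a quadratic limit on symmetric speed-ups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum algorithm can access a distribution on $[n]$ by querying a function
$f\colon S\to[n]$ that turns a uniform seed into a sample, or by running a unitary that
prepares a purification of the distribution. Gily\'en and Li conjectured that these two
models are equivalent when $|S|\gg n$. We determine the range in which they are. For
$n\le|S|$ put $T^*=\sqrt{|S|}/n^{1/6}$. A decision problem that takes at most a small
constant times $T^*$ function queries has the same complexity in both models, up to a
constant factor. This threshold is optimal. In particular, for all large $n$ and every
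$|S|\ge n$, some promise problem separates the models by a factor $\Omega(n^{1/12})$.
If each sample comes with its seed, then the models are equivalent for all parameters:
any $T$-query algorithm, run on a randomly permuted $f$, can be simulated exactly with
$O(T)$ purified queries.

As a consequence, every partial Boolean function that is invariant under permuting its
input positions, over any alphabet, satisfies $R=O(Q^2)$. This exponent is optimal and was
conjectured by Aaronson and Ambainis; the best earlier exponent that we know of is $3$.
All results concern query complexity, and we do not bound the number of other gates.
\end{abstract}

\section{Introduction}\label{sec:intro}

To test a distribution on a quantum computer, one must first say how the distribution is
given. Two answers are in common use. In the \emph{discrete} model of \citet{BHH11}, the
algorithm has an oracle for a function $f\colon S\to[n]$, and the distribution is that of
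$f(s)$ for a uniform seed $s$. In the \emph{purified} model of \citet{GL19}, the algorithm
can only run, forwards and backwards, a process that produces a sample together with some
unknown garbage.

The discrete model looks stronger. It lets the algorithm choose the seed and return to it
later, and it promises that the frequencies in $f$ equal the probabilities exactly. It is
also the model in which complexity theory studies symmetric problems such as counting,
collision and element distinctness. The purified model is easier to analyze: for example,
its speed-ups over sampling are known to be at most quadratic \citep{TWZ25,CWZ25}.
\citet{GL19} conjectured that the two models are equivalent when $|S|\gg n$, and
\citet{Bel19} made a closely related conjecture. In this paper we answer the question:
\begin{quote}
\emph{When does access to the seed help a quantum algorithm to test a distribution?}
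\end{quote}

\subsection{Problem statements}

Throughout, $S$ is a known finite set of \emph{seeds} and $N=|S|$. For
$f\colon S\to[n]$ we write $c_i=|f^{-1}(i)|$, and call $p=(c_i/N)_{i=1}^n$ the distribution
of $f$. Implicit constants are absolute unless stated otherwise.

\paragraph{Input models.}
In each model, inverse and controlled queries are allowed at unit cost.

\begin{definition}[Discrete query-access]
A \emph{discrete query} to $f$ is the unitary $\sum_s\kb{s}{s}\otimes O_{f(s)}$, where
$O_i$ exchanges $\ket0$ with $\ket i$ and fixes the other basis states.
\end{definition}

Our proofs also work if $O_i$ is addition of $i$.

\begin{definition}[Purified query-access]
A \emph{purified oracle} for $p$ is a unitary $U$ with
\[
U\ket0\ket0=\sum_i\sqrt{p_i}\,\ket{\phi_i}\ket i
\]
for some orthonormal states $\ket{\phi_i}$. An algorithm has to work for every such $U$.
A \emph{seeded purified oracle} for $f$ is a purified oracle for the distribution of the
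pair $(s,f(s))$, with $s$ uniform.
\end{definition}

A seeded oracle shows which seed was used, but it does not let the algorithm choose it.

\paragraph{Problems.}
We compare the models on the same set of inputs.

\begin{definition}[Distributional problem]
An \emph{$(n,N)$-problem} is a partial Boolean function $F$ on the distributions on $[n]$
whose probabilities are multiples of $1/N$. Equivalently, it is a partial Boolean function
on $[n]^S$ whose domain and values are invariant under permutations of $S$. We write
$Q(F)$, $\Qs(F)$ and $\Qp(F)$ for its quantum query complexity, at success probability
$2/3$, with discrete, seeded purified and purified access. We write $R(F)$ for its
randomized query complexity with classical queries to $f$.
\end{definition}

Querying a uniform superposition of seeds gives a seeded oracle. Treating the seed as
garbage then gives a purified oracle. Hence $Q(F)\le\Qs(F)\le\Qp(F)$.

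\subsection{Contributions}

Our results are stated in terms of
\[
T^*:=\frac{\sqrt N}{\min(n,N)^{1/6}}.
\]
\begin{itemize}
\item \emph{Choosing the seed never helps.} Every $(n,N)$-problem satisfies
$\Qs(F)=\Theta(Q(F))$ (Theorem~\ref{thm:seeded}).

\item \emph{Below $T^*$, seeing the seed does not help either.} There is a constant $c>0$
such that $Q(F)\le cT^*$ implies $\Qp(F)=\Theta(Q(F))$ (Theorem~\ref{thm:below}). Thus the
conjecture holds for $T$-query problems once $|S|\ge T^2n^{1/3}/c^2$.

\item \emph{Above $T^*$, it can help.} For all large $n$, all $N\ge n$ and all
$1\le g\le n^{1/12}$, some $(n,N)$-problem has $Q(F)=O(gT^*)$ and
$\Qp(F)=\Omega(g^2T^*)$ (Theorem~\ref{thm:above}). So no lower bound on $|S|$ in terms of
$n$ alone makes the models equivalent on all promise problems. The separating problem
depends on $N$.

\item \emph{Symmetric problems have at most quadratic speed-ups.} Every $(n,N)$-problem
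satisfies $R(F)=O(Q(F)^2)$, and the classical algorithm only reads uniformly random
positions (Theorem~\ref{thm:quadratic}). Graph properties in the adjacency matrix model
satisfy $R=O(Q^4)$, with or without a promise (Corollary~\ref{cor:graphs}).
\end{itemize}
We also record a much easier fact. For tasks that tolerate an $\ell^1$-perturbation of
size $\eta$, the conjecture holds from $|S|=O(n/\eta^2)$ onwards
(Proposition~\ref{prop:robust}). Table~\ref{tab:results} compares our bounds with the
best earlier ones that we know of.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|l|}
\hline
Quantity & Earlier work & This paper\\ \hline\hline
$\Qs$ & -- & $\Theta(Q)$\\ \hline
$\Qp$ & $\Theta(Q)$ for distinguishing two fixed & $\Theta(Q)$ if $Q\le cT^*$\\
 & distributions, $N$ large \citep{Bel19} & threshold optimal\\ \hline
$R$, symmetric functions & $O(Q^3)$ \citep{Cha19} & $O(Q^2)$, optimal\\ \hline
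$R$, graph properties & $O(Q^6)$ \citep{BCG20} & $O(Q^4)$\\ \hline
$R$, $k$-uniform hypergraphs & $O_k(Q^{3k})$ \citep{BCG20} & $O_k(Q^{2k})$\\ \hline
\end{tabular}
\caption{Bounds in terms of the discrete quantum query complexity $Q$.}
\label{tab:results}
\end{table}

\subsection{Techniques}

An algorithm for a symmetric problem also works on $f\circ\pi$, where $\pi$ is a random
permutation of $S$. Classically, one answers a new query to $f\circ\pi$ by drawing an
unused seed from an urn. We prove the quantum analogue: a query can be answered exactly
with a constant number of coherent draws without replacement.

\paragraph{Storing a permutation in a short list.}
We keep $\pi$ in superposition. After $t$ queries, the register holding $\pi$ can be
encoded in a superposition of lists of at most $t$ distinct seeds, whose amplitudes sum to
zero in every coordinate. To answer a query we must bring $\pi(s)$ to the head of the list.
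Drawing a new seed spoils the zero-sum condition in all $t$ old coordinates, and we cannot
afford to repair them one at a time. Our main observation is that the single operator
\[
\Big(N-t-\sum_{j=1}^t(0\,j)\Big)^{-1}
\]
repairs them all, where $(0\,j)$ exchanges the new entry with the $j$th old one. This
operator only reorders the list, so it costs no queries. Its condition number is at most
$2$ as long as $t\le N/4$.

\paragraph{Forgetting the seeds.}
A plain purified oracle draws \emph{with} replacement. We run the same circuit regardless.
If the list contains the symbol $i$ exactly $a_i$ times, then one draw has error
$O(\sqrt{v/N})$, where $v=\sum_ia_i^2/c_i$. Bounding the growth of $v$ gives the threshold
$T^*$. For the separation we use symbols that have one or two seeds. A discrete algorithm
can tell a true collision from a repeated seed. A purified algorithm has to detect a small
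excess over the repetitions that occur anyway.

\subsection{Related works}

\paragraph{Input models.}
\citet{Bel19} compared four models, including the discrete and the purified one. He showed
that they agree on distinguishing two fixed distributions. The distinction has remained
relevant: \citet{CKO24}, for example, conjecture a lower bound for uniformity testing in
the purified model, and separately in the discrete model. The quadratic simulation of
purified queries by samples is due to \citet{TWZ25}, and \citet{CWZ25} derive many lower
bounds from it. Our step from Theorem~\ref{thm:seeded} to Theorem~\ref{thm:quadratic} is an
instance of that simulation.

\paragraph{Symmetric functions.}
\citet{AA14} proved $R=\widetilde O(Q^7)$ for functions that are invariant under permuting
both positions and symbols, and conjectured $R=O(Q^2)$. \citet{Cha19} proved $R=O(Q^3)$
using only the symmetry of positions, and \citet{BCG20} extended his argument to graphs
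and hypergraphs. These two proofs replace $\pi$ by a random function with a range of size
$O(T^3)$, using \citet{Zha15}. Collision finding shows that a smaller range would be
detected. We avoid this obstacle because our simulator never commits to a classical
function.

\paragraph{Compressed oracles.}
Storing a random oracle in a short quantum database is the idea of \citet{Zha19}; see
\citet{HM23} for product distributions. Proposition~\ref{prop:robust} is a direct use of
it. Combined with \citet{Zha15}, it already gives the equivalence for $T\ll N^{1/3}$. The
lower bound in Theorem~\ref{thm:above} counts multiplicities in the database, as in
\citet{LZ19}. For permutations, \citet{Ros21} decomposed the oracle register into
representations of the symmetric group, and \citet{Car25} gave a database version, with a
sharper analysis in \citet{CM26}. Exact simulations of random group elements through
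representation theory appear in \citet{GY25} and \citet{FLM26}. The bookkeeping in
Theorem~\ref{thm:urn} follows this line of work. What we add is that the seeds in the
database can carry unknown garbage, at a cost of $O(1)$ state preparations per query, for
up to $N/4$ queries.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} recalls three standard tools. Section~\ref{sec:urn} simulates a
random permutation by draws from an urn. Section~\ref{sec:models} compares the input
models, and Section~\ref{sec:quadratic} proves the quadratic bound. Robust tasks and graph
properties are treated in Appendices~\ref{apx:robust} and~\ref{apx:graphs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Amplitude amplification}

\begin{theorem}[\citealp{BHMT02}]\label{thm:aa}
Let $U$ be a unitary, $\Pi$ a known projector, and $\alpha=\nrm{\Pi U\ket0}>0$. If
$\alpha$ is known, then a unitary circuit with $O(1/\alpha)$ queries to $U$ and $U^\dagger$
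prepares $\Pi U\ket0/\alpha$ exactly. If $\alpha$ is unknown, this state can be prepared
with an expected number $O(1/\alpha)$ of queries.
\end{theorem}

\subsection{Qubitization}

\begin{lemma}[\citealp{LC19}]\label{lem:walk}
Let $U$ be a Hermitian unitary and $\Pi$ a projector. If $x$ lies in the image of $\Pi$
and $\Pi Ux=\cos(\vartheta)x$, then $x$ is a linear combination of eigenvectors of
$(2\Pi-I)U$ with eigenvalues $e^{\pm i\vartheta}$.
\end{lemma}

\subsection{Reflections from copies}

\begin{theorem}[\citealp{LMR14,KLL17}]\label{thm:lmr}
From $O(1/\eta)$ copies of an unknown state $\ket\omega$, one can implement the controlled
reflection $I-2\kb\omega\omega$ up to diamond distance $\eta$. The procedure consists of
controlled partial swaps between the target and the copies.
\end{theorem}

\section{Simulating a random permutation with an urn}\label{sec:urn}

\subsection{Urn circuits}

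Let $\cT_t=\cT_t(S)$ be the Hilbert space whose orthonormal basis consists of the lists of
$t$ distinct seeds. We identify its vectors with functions on such lists. The group
$\Sym(S)$ acts on $\cT_t$ by renaming seeds, and $\fS_t$ acts by reordering the list. The
two actions commute. \emph{Equivariant} always refers to renaming seeds. Define
\[
e\colon\cT_t\to\cT_{t+1},\qquad (eh)(y_0,y_1,\dots,y_t)=h(y_1,\dots,y_t),
\qquad\text{and}\qquad \iota=\frac{e}{\sqrt{N-t}}.
\]
The isometry $\iota$ puts a uniform superposition of the unused seeds at the head of the
list. The map $e^\dagger$ sums over the head.

\begin{definition}[Urn circuit]
An \emph{urn circuit} acts on $(\bigoplus_t\cT_t)\otimes\cW$, where $\cW$ is a
finite-dimensional workspace, and starts with the empty list. It has three kinds of gates.
\begin{itemize}
\item A \emph{shuffle} is a unitary element of the algebra
$\bigoplus_t\C[\fS_t]\otimes\End(\cW)$. This includes all unitaries on $\cW$.
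\item A \emph{read} is a unitary on $\cW$ controlled by $f(y)$, where $y$ is the head of
the list.
\item A \emph{draw} is controlled by a counter in $\cW$, which is either switched off or
holds a number $t\le N/4$. In the latter case the draw applies the reflection
\[
D_t=\iota+\iota^\dagger+(I_{\cT_{t+1}}-\iota\iota^\dagger)
\]
to $\cT_t\oplus\cT_{t+1}$, and leaves lists of other lengths alone.
\end{itemize}
\end{definition}

\subsection{Harmonic lists}

A function on lists of distinct seeds is \emph{harmonic in coordinate $j$} if its sum over
the $j$th entry vanishes whenever the other entries are fixed. Let
$\cH_t=\cH_t(S)\subseteq\cT_t$ consist of the functions that are harmonic in all
coordinates, so that $\cH_0=\cT_0=\C$. This subspace is invariant under both group actions.

A finite-dimensional unitary representation $X$ of $\Sym(S)$ has \emph{level at most $t$}
if each of its irreducible constituents occurs in some $\cT_j$ with $j\le t$. An
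\emph{encoding} of $X$ is an equivariant isometry
\[
X\to\bigoplus_j\cH_j\otimes\cR,
\]
where the group acts trivially on the register $\cR$. We use two simple facts.
\begin{enumerate}
\item[(F1)] $X$ has level at most $t$ if and only if it has an encoding that only uses
$j\le t$. Indeed, the orthogonal complement of $\cH_j$ in $\cT_j$ is spanned by functions
that ignore one coordinate. So it is a sum of equivariant images of $\cT_{j-1}$, and
induction applies.
\item[(F2)] If $X$ has level at most $t$, then so does its restriction to
$\Sym(S\setminus\{y\})$. Indeed, $\cT_j(S)$ restricts to one copy of
$\cT_j(S\setminus\{y\})$ and $j$ copies of $\cT_{j-1}(S\setminus\{y\})$.
\end{enumerate}

Changing the encoding requires no draws.

\begin{lemma}\label{lem:free}
Any two encodings of the same representation, with the same register $\cR$, differ by a
shuffle acting on the list and on $\cR$.
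\end{lemma}

\begin{proof}
Take an equivariant map $\cH_{t'}\to\cH_t$ and extend it by zero to $\cT_{t'}$. Its matrix
entry at a pair of lists $(y,y')$ depends only on the partial matching
$\{(i,j):y_i=y'_j\}$. By inclusion--exclusion, the matrix is a linear combination of the
matrices
\[
K_M(y,y')=\mathbf 1[\,y_i=y'_j\text{ for all }(i,j)\in M\,],
\]
indexed by partial matchings $M$. If $M$ leaves a coordinate on either side unmatched, then
$K_M$ ignores that coordinate. In that case $\ev{h,K_Mh'}=0$ for all $h\in\cH_t$ and
$h'\in\cH_{t'}$. Otherwise $t=t'$ and $K_M$ is a reordering. So the map is zero if
$t\ne t'$, and is given by an element of $\C[\fS_t]$ if $t=t'$.

The images of the two encodings are isomorphic representations, hence so are their
orthogonal complements. Therefore some equivariant unitary on
$\bigoplus_j\cH_j\otimes\cR$ carries one encoding to the other. By the first paragraph, it
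lies in the image of $\bigoplus_j\C[\fS_j]\otimes\End(\cR)$. A quotient of a
finite-dimensional $C^*$-algebra is a direct summand, so this unitary lifts to a unitary
element of that algebra.
\end{proof}

Number the coordinates of $\cT_{t+1}$ from $0$ to $t$. Let $\cP_t\subseteq\cT_{t+1}$
consist of the functions that are harmonic in the coordinates $1,\dots,t$. That is,
\begin{equation}\label{eq:P}
\cP_t=\bigoplus_{y\in S}\ket y\otimes\cH_t(S\setminus\{y\}).
\end{equation}
The next lemma is the heart of the paper.

\begin{lemma}\label{lem:split}
For $t\le N/4$ there is an element $A\in\C[\fS_{t+1}]$ of norm at most $2$ such that
$V=A\iota$ satisfies
\[
V^\dagger Vh=h\quad(h\in\cH_t),\qquad V^\dagger\cH_{t+1}=0,\qquad
\cP_t=V\cH_t\oplus\cH_{t+1}.
\]
\end{lemma}

\begin{proof}
View $\fS_t$ as the stabilizer of $0$ in $\fS_{t+1}$. Let
$E\colon\C[\fS_{t+1}]\to\C[\fS_t]$ be the linear map that deletes the permutations moving
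$0$. It commutes with left and right multiplication by $\C[\fS_t]$. It is unital and
positive, because it is a compression of the regular representation. Put
\[
G=N-t-\sum_{j=1}^t(0\,j),\qquad Z=E(G^{-1}),\qquad A=\sqrt{N-t}\;G^{-1}Z^{-1/2}.
\]
The sum in $G$ is a Jucys--Murphy element, and it commutes with $\fS_t$. We have
$N/2\le N-2t\le G\le N$, so $Z\ge1/N$ and $\nrm A\le2$.

We claim that
\begin{equation}\label{eq:gram}
e^\dagger a\,e\,h=E(aG)\,h\qquad\text{for all }a\in\C[\fS_{t+1}]\text{ and }h\in\cH_t.
\end{equation}
Elements of $\fS_t$ commute with $e$ and $G$ and preserve $\cH_t$. So it is enough to check
the coset representatives $a=1$ and $a=(0\,j)$. For $a=1$, both sides equal $(N-t)h$. For
$a=(0\,j)$ we have $E(aG)=-1$, since $(0\,j)(0\,i)$ fixes $0$ only if $i=j$. On the other
side, harmonicity in coordinate $j$ gives
\[
(e^\dagger(0\,j)\,e\,h)(y_1,\dots,y_t)
=\sum_{y_0\notin\{y_1,\dots,y_t\}}h(y_1,\dots,y_{j-1},y_0,y_{j+1},\dots,y_t)
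=-h(y_1,\dots,y_t).
\]
This proves \eqref{eq:gram}. Since $V=G^{-1}e\,Z^{-1/2}$, we obtain
\begin{equation}\label{eq:dual}
e^\dagger a\,Vh=E(a)\,Z^{-1/2}h\qquad\text{for all }a\in\C[\fS_{t+1}]\text{ and }h\in\cH_t.
\end{equation}

Taking $a=Z^{-1/2}G^{-1}$ in \eqref{eq:dual} gives $V^\dagger Vh=h$. Taking $a=(0\,j)$
shows that $Vh$ is harmonic in coordinate $j$, so $V\cH_t\subseteq\cP_t$. The space
$\cH_{t+1}$ is preserved by $A^\dagger$ and annihilated by $e^\dagger$, so
$V^\dagger\cH_{t+1}=0$.

Finally let $u\in\cP_t$. Exchanging two summations shows that $e^\dagger u\in\cH_t$. By
\eqref{eq:dual} with $a=1$, the vector $u-VZ^{1/2}e^\dagger u\in\cP_t$ is annihilated by
$e^\dagger$. It therefore lies in $\cH_{t+1}$.
\end{proof}

Let $\Lambda_t$ be the unitary on $\cH_t\oplus\cP_t$ that exchanges $h$ with $Vh$ for every
$h\in\cH_t$ and fixes $\cH_{t+1}$ pointwise. It is an equivariant involution, and it maps
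$\cP_t$ onto $\cH_t\oplus\cH_{t+1}$.

\begin{lemma}\label{lem:swap}
An urn circuit with $22$ draws applies $\Lambda_t$ exactly, controlled on a counter
$t\le N/4$, and returns its ancillas to their initial state.
\end{lemma}

\begin{proof}
We work on $\cT_t\oplus\cT_{t+1}$, with every gate controlled on $t$. Let $J=I\oplus(-I)$
and $B=I\oplus(A/2)$. Using a separate ancilla qubit for each, define the unitaries
\[
\widetilde D=\kb00\otimes D_t-\kb11\otimes JD_tJ,\qquad
\widetilde B=\begin{pmatrix}B&\sqrt{I-BB^\dagger}\\ \sqrt{I-B^\dagger B}&-B^\dagger\end{pmatrix}.
\]
The first costs one draw and the second is a shuffle. The product
$U=\widetilde B\widetilde D\widetilde B^\dagger$ is a Hermitian unitary. Let $\Pi$ project
the two ancillas onto $\ket+\ket0$. Since $(D_t-JD_tJ)/2=\iota+\iota^\dagger$, the block
$\Pi U\Pi$ equals
\[
B(\iota+\iota^\dagger)B^\dagger
+\sqrt{I-BB^\dagger}\,(\iota+\iota^\dagger)\sqrt{I-BB^\dagger}=\frac{V+V^\dagger}{2}.
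\]
The second term on the left vanishes because $I-BB^\dagger$ is supported on $\cT_{t+1}$.

By Lemma~\ref{lem:split}, this block has eigenvalue $\pm1/2$ on the vectors $h\pm Vh$ and
eigenvalue $0$ on $\cH_{t+1}$. The corresponding angles in Lemma~\ref{lem:walk} are
$\pi/3$, $2\pi/3$ and $\pi/2$. So every relevant eigenvalue of $(2\Pi-I)U$ is a twelfth
root of unity. Phase estimation over $\mathbb Z_{12}$ determines it exactly with $11$
controlled steps. We flip the sign if it is $e^{\pm2\pi i/3}$, and then undo the phase
estimation. This negates the vectors $h-Vh$, and fixes the vectors $h+Vh$ and the space
$\cH_{t+1}$. That is the action of $\Lambda_t$.
\end{proof}

\subsection{The simulation}

For a discrete-query algorithm $\A$, let $\overline\A(f)$ be its output distribution on
$f\circ\pi$, averaged over a uniform $\pi\in\Sym(S)$. It depends only on the distribution
of $f$.

\begin{theorem}\label{thm:urn}
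For every algorithm $\A$ with $T\le N/4$ discrete queries, there is an urn circuit with
$44T$ draws whose output distribution is exactly $\overline\A(f)$, for every $f$.
\end{theorem}

\begin{proof}
We may assume that $\A$ is unitary until its final measurement. Let
$\cL=\mathrm{span}\{\ket\pi:\pi\in\Sym(S)\}$, with the action
$\sigma\ket\pi=\ket{\sigma\pi}$. Let $\cL_t$ be its largest subrepresentation of level at
most $t$, and fix an encoding $\Enc_t$ of $\cL_t$. All encodings below use one sufficiently
large register $\cR$, which contains a counter. None of them depends on $f$.

Let $\ket{\A_t(f\circ\pi)}$ be the state of $\A$ after $t$ queries, and put
\[
\Phi_t=\frac1{\sqrt{N!}}\sum_\pi\ket\pi\ket{\A_t(f\circ\pi)}.
\]
We show by induction that the first register of $\Phi_t$ is supported on $\cL_t$, and that
$44t$ draws suffice to prepare $(\Enc_t\otimes I)\Phi_t$. For $t=0$ the list is empty.
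The input-independent gates of $\A$ are shuffles. It remains to simulate query number
$t+1$.

Fix a query position $s$. Decompose $\cL=\bigoplus_y\cL^{s,y}$, where $\cL^{s,y}$ is
spanned by the permutations with $\pi(s)=y$. This summand is a representation of
$\Sym(S\setminus\{y\})$. Let $\cL^{s,y}_t$ be its largest subrepresentation of level at
most $t$, and put
\[
\cM^s=\bigoplus_y\cL^{s,y}_t.
\]
This is a subrepresentation of $\cL$. It contains $\cL_t$ by (F2), because the projection
onto $\cL^{s,y}$ commutes with $\Sym(S\setminus\{y\})$. On the $y$th summand, a query at
$s$ just applies $O_{f(y)}$ to the answer register. So the query keeps the first register
in $\cM^s$.

Pick one seed $y^*$. By (F1) there is an encoding $\Enc^*$ of $\cL^{s,y^*}_t$ that uses the
spaces $\cH_j(S\setminus\{y^*\})$ with $j\le t$, and we may assume that it writes $j$ in
the counter. For $\sigma\in\Sym(S)$ and $x\in\cL_t^{s,y^*}$, define
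\[
\Gamma^s(\sigma x)=\sigma\big(\ket{y^*}\otimes\Enc^*x\big).
\]
This is well defined because $\Enc^*$ commutes with the stabilizer of $y^*$. It extends
linearly to an equivariant isometry on $\cM^s$. It maps $\cL^{s,y}_t$ to lists with head
$y$. By \eqref{eq:P}, the list lies in $\cP_j$ whenever the counter holds $j$.

Let $\Lambda$ apply $\Lambda_j$ controlled on the counter. Then $\Lambda\Gamma^s$ is an
encoding of $\cM^s$ by lists of length at most $t+1$. By (F1),
\[
\cL_t\subseteq\cM^s\subseteq\cL_{t+1}.
\]
We now simulate the query in five steps.
\begin{enumerate}
\item Controlled on $s$, change the encoding of $\cL_t$ from $\Enc_t$ to $\Lambda\Gamma^s$.
\item Apply $\Lambda$. The first register is now stored through $\Gamma^s$, so the head of
the list is $y=\pi(s)$.
\item Apply $O_{f(y)}$ to the answer register, or its controlled version. This is a read.
\item Apply $\Lambda$.
\item Controlled on $s$, change the encoding of $\cM^s$ from $\Lambda\Gamma^s$ to
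$\Enc_{t+1}$.
\end{enumerate}
Steps 1 and 5 are shuffles by Lemma~\ref{lem:free}. Steps 2 and 4 use $44$ draws in total
by Lemma~\ref{lem:swap}. This completes the induction. Since $\Enc_T$ is an isometry, the
final measurement of $\A$ has the distribution $\overline\A(f)$.
\end{proof}

\section{Comparing the input models}\label{sec:models}

\subsection{Seeded purified query-access}

\begin{theorem}\label{thm:seeded}
For all $n,N,T$ and every algorithm $\A$ with $T$ discrete queries, one can sample from
$\overline\A(f)$ exactly with $O(T)$ queries to any seeded purified oracle for $f$. In
particular, $\Qs(F)=\Theta(Q(F))$ for every $(n,N)$-problem $F$.
\end{theorem}

\begin{proof}
The oracle prepares $N^{-1/2}\sum_y\ket{\hat y}$, where
$\ket{\hat y}=\ket{\phi_y}\ket{y,f(y)}$. For a set $Y\subsetneq S$, Theorem~\ref{thm:aa}
prepares
\[
\ket{\Psi_Y}=\frac1{\sqrt{N-|Y|}}\sum_{y\notin Y}\ket{\hat y}
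\]
exactly with $O(\sqrt{N/(N-|Y|)})$ queries. The set $Y$ may be held in a quantum control
register.

If $T>N/4$, we measure $\ket{\Psi_Y}$ repeatedly, where $Y$ is the set of seeds seen so
far. This reveals all of $f$ with $\sum_{j=1}^NO(\sqrt{N/j})=O(N)=O(T)$ queries.

If $T\le N/4$, we run the urn circuit of Theorem~\ref{thm:urn}. We store the list as a
stack of cells, with the head on top. A cell holds a seed $y$ as $\ket{\hat y}$, and an
unused cell is in an extra blank state $\ket\bot$. A shuffle is a fixed unitary linear
combination of permutations of the occupied cells, with coefficients acting on $\cW$. It
needs no query. A read needs none either, since $f(y)$ is visible in $\ket{\hat y}$.

For a draw $D_t$, condition on the length being $t$ or $t+1$, and let $Y$ be the set of
seeds in the bottom $t$ cells. Then $D_t$ acts on the next cell as $I-2\kb\omega\omega$,
where $\ket\omega=(\ket\bot-\ket{\Psi_Y})/\sqrt2$. As $t\le N/4$, this takes $O(1)$ queries.

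Finally, if $\A$ solves $F$, then it is correct on $f\circ\pi$ for every $\pi$. So a sample
from $\overline\A(f)$ is correct with probability at least $2/3$.
\end{proof}

\subsection{Purified query-access below the threshold}

\begin{theorem}\label{thm:below}
For every algorithm $\A$ with $T$ discrete queries, there is an algorithm with $O(T)$
purified queries that has the following property. Given any purified oracle for the
distribution of $f$, its output is within total variation distance
\[
O\left(\frac{T^2}N+\Big(\frac{T^6\,b}{N^3}\Big)^{1/4}\right),
\qquad\text{where }b=\sum_{i:\,c_i>0}\frac1{c_i}\le\min(n,N),
\]
of $\overline\A(f)$. In particular, there is a constant $c>0$ such that every
$(n,N)$-problem with $Q(F)\le cT^*$ satisfies $\Qp(F)=\Theta(Q(F))$.
\end{theorem}

\begin{proof}
The error bound is trivial for $T>N/4$, so consider the circuit of Theorem~\ref{thm:urn},
with $M=44T$ draws. We first describe it without seeds, and then compare it with a circuit
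that draws with replacement.

Every gate commutes with the permutations of $S$ that preserve $f$. So the list stays in
the span of the states $\ket w$, where $w=(i_1,\dots,i_t)$ is a word and $\ket w$ is the
uniform superposition of the lists with $f(y_j)=i_j$ for all $j$. If $a_i$ is the number of
occurrences of $i$ in $w$, then $a_i\le c_i$. Shuffles reorder the letters, and reads look
at the first letter. A draw acts on the cell in front of $w$ as $I-2\kb{\omega_a}{\omega_a}$,
where
\[
\ket{\omega_a}=\frac{\ket\bot-\ket{\psi_a}}{\sqrt2},\qquad
\ket{\psi_a}\ \propto\ \sum_i\sqrt{\max(c_i-a_i,0)}\,\ket i,\qquad\nrm{\psi_a}=1.
\]
These formulas extend the circuit to all words over the support of $p$.

Our algorithm is the same circuit with every $\omega_a$ replaced by $\omega_0$. Note that
$\ket{\psi_0}=\sum_i\sqrt{p_i}\ket i$. If we store the letter $i$ as $\ket{\phi_i}\ket i$,
then a modified draw costs two purified queries, and the other gates cost none.

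Define $v(a)=\sum_ia_i^2/c_i$, summing over the support of $p$. Let $\ev v$ be its
expectation for the whole list in a state of the \emph{modified} circuit, and let $\bar v$
be the largest value of $\ev v$ during the run. We have
$|\sqrt{c_i}-\sqrt{\max(c_i-a_i,0)}|\le a_i/\sqrt{c_i}$. Normalizing a vector at most
doubles its distance from a unit vector, so $\nrm{\psi_a-\psi_0}\le2\sqrt{v(a)/N}$. The two
reflections therefore differ by at most $2\nrm{\omega_a-\omega_0}\le\sqrt{8v(a)/N}$. Both
draws are block diagonal with respect to $w$, and $v$ increases when a letter is added.
The hybrid argument now bounds the distance between the two final states by
\begin{equation}\label{eq:hybrid}
M\sqrt{8\bar v/N}.
\end{equation}

It remains to bound $\bar v$. Initially $\ev v=0$, and shuffles and reads do not change it.
In the block of a draw that belongs to $w$, the observable $v$ equals $v(a)+\Delta$, where
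$\Delta\ket\bot=0$ and $\Delta\ket i=\frac{2a_i+1}{c_i}\ket i$. Conjugating by the modified
draw changes this observable by an operator of norm
\[
2\big\|[\Delta,\kb{\omega_0}{\omega_0}]\big\|\le2\nrm{\Delta\omega_0}
=\Big(\frac2N\sum_i\frac{(2a_i+1)^2}{c_i}\Big)^{1/2}\le\sqrt{\frac{16v(a)+4b}N}.
\]
By concavity of the square root, $\bar v\le M\sqrt{(16\bar v+4b)/N}$. Hence
\[
\bar v\le\frac{16M^2}N+2M\sqrt{\frac bN}.
\]
Substituting this in \eqref{eq:hybrid} gives the stated error.

If $T\le cT^*$ with $c\le1$, then the error is $O(c^{3/2})$, which is below $1/12$ for
small $c$. A constant number of repetitions restores the success probability $2/3$.
\end{proof}

\subsection{A separation above the threshold}

\begin{theorem}\label{thm:above}
There is a constant $n_0$ such that for all $N\ge n\ge n_0$ and $1\le g\le n^{1/12}$, some
$(n,N)$-problem $F$ satisfies $Q(F)=O(gT^*)$ and $\Qp(F)=\Omega(g^2T^*)$.
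\end{theorem}

\begin{proof}
Put $m=\lfloor n/4\rfloor$ and $\delta=1/(4g^3)$. We use $m+1$ symbols, which we name
$0,1,\dots,m$. The symbol $0$ takes all seeds that the others leave over. The problem is to
distinguish the following two cases.
\begin{itemize}
\item \emph{Yes:} $c_1=\dots=c_m=1$.
\item \emph{No:} $c_1,\dots,c_m\in\{0,1,2\}$, their sum is at least $m/2$, and at least
$\delta m/2$ of them equal $2$.
\end{itemize}

\emph{The discrete algorithm.} We follow \citet{BHT98}. Collect
$\ell=\lceil gm^{1/3}\rceil$ independent uniform seeds with $f(s)\ne0$. By
Theorem~\ref{thm:aa}, this costs $O(\ell\sqrt{N/m})=O(gT^*)$ queries in expectation. In the
no case, the expected number of symbols of count $2$ that are hit is at least
$\frac{\delta m}2(1-(1-1/m)^\ell)\ge\delta\ell/4$. The events that different symbols are
hit are negatively correlated, and $\delta\ell=\Omega(n^{1/6})$. So with probability
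$1-o(1)$, at least $\delta\ell/8$ such symbols are hit. Now search for a seed $s'$ with
$s'\ne s$ and $f(s')=f(s)$ for some collected seed $s$. In the no case this succeeds with
high probability after $O(\sqrt{N/(\delta\ell)})=O(gT^*)$ queries. In the yes case no such
seed exists. Stopping after a large constant times $gT^*$ queries gives $Q(F)=O(gT^*)$.

\emph{Hard oracles.} Suppose that $T$ purified queries solve $F$, and put
$\theta=2T/\sqrt N$. We must show that $\theta=\Omega(g^2n^{-1/6})$. Since
$g^2n^{-1/6}\le1$, we may assume $\theta\le1/4$.

Let $c_1,\dots,c_m$ be independent, and equal to $0,1,2$ with probabilities
$\delta,1-2\delta,\delta$. This is a no instance with probability $1-o(1)$. Replacing
$\delta$ by $0$ gives the yes instance, and the estimates below cover both cases. Let $z_i$
be $\sqrt{c_i}$ times an independent uniform phase. Writing $\ket i$ for $\ket i\ket i$, set
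\[
H=\frac1{\sqrt N}\sum_{i=1}^m\big(z_i\kb i0+\bar z_i\kb0i\big),\qquad
r=\nrm H=\sqrt{\frac{c_1+\dots+c_m}N}\le\frac1{\sqrt2}.
\]
Evolving under $H$ for time $\arcsin(r)/r$ gives a purified oracle for the instance.

Put $r_0=\sqrt{m/N}$, and use the fixed time $\arcsin(r_0)/r_0\le2$ instead. This changes
the oracle by $O(|r-r_0|)$ in norm. We have
$\Ex|r-r_0|\le\Ex|r^2-r_0^2|/r_0\le\sqrt{2\delta/N}$, so the average acceptance probability
changes by $O(\theta)$. The algorithm now evolves under $H$ for total time at most
$2T=\theta\sqrt N$, interleaved with fixed unitaries. Inverse and controlled queries tensor
$H$ with a diagonal matrix with entries in $\{0,\pm1\}$. This affects none of the
estimates, so we omit it from the notation.

\emph{A common ideal process.} Keep $z_1,\dots,z_m$ in superposition, so that they act as
multiplication operators on their $L^2$ spaces. Let $\mu_a=\Ex|z_i|^{2a}$. Then $\mu_0=1$,
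and $\mu_a=1-2\delta+\delta2^a$ for $a\ge1$. Because the phases are uniform,
\[
K\ket{a_1,\dots,a_m}=\prod_{i=1}^m\frac{z_i^{a_i}}{\sqrt{\mu_{a_i}}}\qquad(a_i=0,1,2,\dots)
\]
defines an isometry. On its image, multiplication by $z_i$ raises $a_i$ by one, with weight
$w_{a_i}=\sqrt{\mu_{a_i+1}/\mu_{a_i}}$. We have $w_0=1$, and $0\le w_a-1\le\delta2^a$ for
$a\ge1$.

Let $X_i$ raise $a_i$ by one with weight $1$. The \emph{ideal process} runs the algorithm
from $a=0$ with the Hamiltonian
\[
H_0=\frac1{\sqrt N}\sum_{i=1}^m\big(\kb i0\otimes X_i+\kb0i\otimes X_i^\dagger\big).
\]
It does not depend on $\delta$. We write $\Phi$ for its current state, and $\ev\cdot$ for
expectations in $\Phi$.

\emph{Multiplicities.} Let $L_j=|\{i:a_i\ge j\}|$, and let $\lambda_j$ be the maximum of
$\ev{L_j}$ over time, so that $\lambda_0=m$. The only terms of $H_0$ that change $L_{j+1}$
are
\[
B_j=\frac1{\sqrt N}\sum_i\kb i0\otimes\kb{j+1}j_i
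\]
and its adjoint. We have $\nrm{B_j\Phi}^2\le\lambda_j/N$, and $B_j\Phi$ is supported on
$L_{j+1}\ge1$. Therefore
\[
\Big|\frac d{dt}\ev{L_{j+1}}\Big|\le2|\ev{\Phi,B_j\Phi}|
\le2\sqrt{\lambda_j/N}\,\min\big(1,\sqrt{\ev{L_{j+1}}}\big).
\]
Integrating gives $\lambda_1\le2\theta\sqrt m$ and $\lambda_{j+1}\le\theta^2\lambda_j$.
The function $W=\delta^2\sum_{j\ge1}4^jL_j$ increases with each $a_i$, and it dominates
$\sum_i(w_{a_i}-1)^2$. Since $\theta\le1/4$, at all times
\begin{equation}\label{eq:W}
\ev W\le11\,\delta^2\theta\sqrt m.
\end{equation}

\emph{Comparison.} We have $HK-KH_0=K(C+C^\dagger)+(I-KK^\dagger)HK$, where
\[
C=\frac1{\sqrt N}\sum_i\kb i0\otimes X_i\,(w_{a_i}-1).
\]
The terms of $C\Phi$ are orthogonal, so $\nrm{C\Phi}^2\le\ev W/N$. For the adjoint, let
$\Phi(i,a)$ be the component of $\Phi$ with query register $i$ and multiplicities $a$, and
let $\mathbf e_i$ be the $i$th unit vector. By Cauchy--Schwarz and the monotonicity of $W$,
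\[
\nrm{C^\dagger\Phi}^2=\frac1N\sum_a\Big\|\sum_i(w_{a_i}-1)\Phi(i,a+\mathbf e_i)\Big\|^2
\le\frac1N\sum_{a,i}W(a)\nrm{\Phi(i,a+\mathbf e_i)}^2\le\frac{\ev W}N.
\]
Only the terms $\bar z_i\kb0i$ contribute to $(I-KK^\dagger)HK\Phi$. The $i$th contribution
is orthogonal to the span of the monomials in the $i$th tensor factor, and lies in that
span in every other factor. So the contributions are mutually orthogonal. Since
$|z_i|^2\le2$, their sum has norm at most $\sqrt{2/N}$.

By Duhamel's formula and \eqref{eq:W}, the true final state is within
\[
\theta\Big(\sqrt2+2\sqrt{11\delta^2\theta\sqrt m}\Big)
=O\big(\theta+\delta\,\theta^{3/2}m^{1/4}\big)
\]
of $K$ applied to the ideal final state. The same bound holds for the yes instance. The
isometry $K$ does not touch the algorithm's registers. So the two acceptance probabilities
differ by $O(\theta+\delta\theta^{3/2}m^{1/4})$, while correctness requires a difference of
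$1/3-o(1)$. We conclude that
\[
\theta=\Omega\big(\min(1,\delta^{-2/3}m^{-1/6})\big)=\Omega(g^2n^{-1/6}).\qedhere
\]
\end{proof}

With $g=n^{1/12}$, the problem takes $O(\sqrt N/n^{1/12})$ discrete queries and
$\Omega(\sqrt N)$ purified queries, however large $N$ is compared with $n$.

\section{Speed-ups for symmetric problems are at most quadratic}\label{sec:quadratic}

A classical query to a random position reveals the seed as well as the sample. So
Theorem~\ref{thm:seeded} is enough for a classical simulation, and the threshold $T^*$
plays no role.

\begin{theorem}\label{thm:quadratic}
Let $\A$ make $T$ discrete queries, and let $0<\eta<1$. A classical algorithm can sample
from $\overline\A(f)$, up to total variation distance $\eta$, after reading $f$ at
$O(T^2/\eta)$ independent uniform positions. In particular, $R(F)=O(Q(F)^2)$ for every
partial Boolean function $F$ on $[n]^S$ that is invariant under permutations of $S$.
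\end{theorem}

\begin{proof}
We apply the simulation of \citet{TWZ25} to Theorem~\ref{thm:seeded}. In our setting it has
a short proof, which we include. For phases $\varphi\in[0,2\pi)^S$, let
\[
\ket{\omega_\varphi}=\frac1{\sqrt2}\Big(\ket0\ket0
-\frac1{\sqrt N}\sum_{y\in S}e^{i\varphi_y}\ket y\ket{y,f(y)}\Big),
\]
where $0$ is not a seed. The reflection $I-2\kb{\omega_\varphi}{\omega_\varphi}$ is a
seeded purified oracle for $f$. By Theorem~\ref{thm:seeded}, we can sample from
$\overline\A(f)$ with $M=O(T)$ queries to it. Implement each query by
Theorem~\ref{thm:lmr} with error $\eta/M$. The result is a fixed measurement of
$\ket{\omega_\varphi}^{\otimes m}$, with $m=O(T^2/\eta)$. Its outcome is $\eta$-close to
$\overline\A(f)$ for every $\varphi$, and hence also for a uniformly random $\varphi$.

Expand $\ket{\omega_\varphi}^{\otimes m}$ in the standard basis. Averaging over $\varphi$
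removes the coherence between terms with different multisets of seeds. Terms with the same
multiset have equal amplitudes. So the averaged state can be produced as follows. Choose
$m$ independent items, each of which is $\ket0\ket0$ with probability $1/2$, and otherwise
$\ket y\ket{y,f(y)}$ for a uniform $y$. Then form the uniform superposition of all their
distinct orderings.

After at most $m$ queries, a classical algorithm has a full description of this
superposition. It can therefore compute the outcome distribution of the measurement and
sample from it. For the last claim, take $\eta=1/12$ and repeat a constant number of times.
\end{proof}

The exponent $2$ is optimal, since the OR function has $R=\Theta(N)$ and
$Q=\Theta(\sqrt N)$. Read in the other direction, the theorem turns any classical lower
bound $L$ for a symmetric problem into a quantum lower bound $\Omega(\sqrt L)$ with
discrete access, at the same $n$ and $|S|$.

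\section{Future work and open questions}

\begin{itemize}
\item How large can $\Qp(F)/Q(F)$ be? Theorem~\ref{thm:above} gives $\Omega(n^{1/12})$,
and we have no matching upper bound.
\item Our separation uses symbols with very few seeds. Are the two models equivalent for
every number of queries, up to logarithmic factors, if each symbol in the support has
polylogarithmically many seeds or more?
\item Can the shuffles in Theorem~\ref{thm:urn} be implemented with
$\mathrm{poly}(T,\log N)$ gates and cell swaps?
\item What is the optimal exponent for graph properties? It now lies between $2$ and $4$.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem[Aaronson and Ambainis(2014)]{AA14}
S.~Aaronson and A.~Ambainis. The need for structure in quantum speedups.
\emph{Theory of Computing}, 10:133--166, 2014.

\bibitem[Belovs(2019)]{Bel19}
A.~Belovs. Quantum algorithms for classical probability distributions.
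arXiv:1904.02192, 2019.

\bibitem[Ben-David et~al.(2020)]{BCG20}
S.~Ben-David, A.~M. Childs, A.~Gily\'en, W.~Kretschmer, S.~Podder, and D.~Wang.
Symmetries, graph properties, and quantum speedups. In \emph{FOCS}, 2020.

\bibitem[Brassard et~al.(1998)]{BHT98}
G.~Brassard, P.~H{\o}yer, and A.~Tapp. Quantum cryptanalysis of hash and claw-free
functions. In \emph{LATIN}, 1998.

\bibitem[Brassard et~al.(2002)]{BHMT02}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and
estimation. \emph{Contemporary Mathematics}, 305:53--74, 2002.

\bibitem[Bravyi et~al.(2011)]{BHH11}
S.~Bravyi, A.~W. Harrow, and A.~Hassidim. Quantum algorithms for testing properties of
distributions. \emph{IEEE Transactions on Information Theory}, 57(6), 2011.
arXiv:0907.3920.

\bibitem[Canonne et~al.(2024)]{CKO24}
C.~L. Canonne, R.~Kothari, and R.~O'Donnell. Uniformity testing when you have the source
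code. arXiv:2411.04972, 2024.

\bibitem[Carolan(2025)]{Car25}
J.~Carolan. Compressed permutation oracles. Preprint, 2025.

\bibitem[Carolan and Majenz(2026)]{CM26}
J.~Carolan and C.~Majenz. Compressed permutation oracles revisited. Preprint, 2026
(cited from memory).

\bibitem[Chailloux(2019)]{Cha19}
A.~Chailloux. A note on the quantum query complexity of permutation symmetric functions.
In \emph{ITCS}, 2019.

\bibitem[Chen et~al.(2025)]{CWZ25}
K.~Chen, Q.~Wang, and Z.~Zhang. A list of complexity bounds for property testing by quantum
sample-to-query lifting. arXiv:2512.01971, 2025.

\bibitem[Foxman et~al.(2026)]{FLM26}
B.~Foxman, A.~Lombardi, F.~Ma, B.~Nehoran, and J.~Wright. Quantum lazy sampling and path
recording for any group. Preprint, 2026 (cited from memory).

\bibitem[Gily\'en and Li(2019)]{GL19}
A.~Gily\'en and T.~Li. Distributional property testing in a quantum world.
arXiv:1902.00814, 2019.

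\bibitem[Grinko and Yoshida(2025)]{GY25}
D.~Grinko and S.~Yoshida. Quantum simulation of random unitaries from Clebsch--Gordan
transforms. Preprint, 2025.

\bibitem[Hamoudi and Magniez(2023)]{HM23}
Y.~Hamoudi and F.~Magniez. Quantum time--space tradeoff for finding multiple collision
pairs. \emph{ACM Transactions on Computation Theory}, 15, 2023.

\bibitem[Kimmel et~al.(2017)]{KLL17}
S.~Kimmel, C.~Y.-Y. Lin, G.~H. Low, M.~Ozols, and T.~J. Yoder. Hamiltonian simulation with
optimal sample complexity. \emph{npj Quantum Information}, 3:13, 2017.

\bibitem[Liu and Zhandry(2019)]{LZ19}
Q.~Liu and M.~Zhandry. On finding quantum multi-collisions. In \emph{EUROCRYPT}, 2019.

\bibitem[Lloyd et~al.(2014)]{LMR14}
S.~Lloyd, M.~Mohseni, and P.~Rebentrost. Quantum principal component analysis.
\emph{Nature Physics}, 10:631--633, 2014.

\bibitem[Low and Chuang(2019)]{LC19}
G.~H. Low and I.~L. Chuang. Hamiltonian simulation by qubitization.
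\emph{Quantum}, 3:163, 2019.

\bibitem[Rosmanis(2021)]{Ros21}
A.~Rosmanis. Tight bounds for inverting permutations via compressed oracle arguments.
arXiv:2103.08975, 2021.

\bibitem[Tang et~al.(2025)]{TWZ25}
E.~Tang, J.~Wright, and M.~Zhandry. Conjugate queries can help. arXiv:2510.07622, 2025.

\bibitem[Zhandry(2015)]{Zha15}
M.~Zhandry. A note on the quantum collision and set equality problems.
\emph{Quantum Information and Computation}, 15:557--567, 2015.

\bibitem[Zhandry(2019)]{Zha19}
M.~Zhandry. How to record quantum queries, and applications to quantum
indifferentiability. In \emph{CRYPTO}, 2019.

\end{thebibliography}

\appendix

\section{Robust tasks}\label{apx:robust}

For estimation and robust testing it does not matter whether the frequencies are exact, and
a direct argument suffices. Here the probabilities need not be multiples of $1/N$.

\begin{proposition}\label{prop:robust}
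Let $\eta>0$ and $N\ge144n/\eta^2$. For every algorithm $\A$ with $T$ discrete queries,
there is an algorithm $\A'$ with $2T$ purified queries such that the following holds for
every distribution $p$ on $[n]$ and every set $\mathcal G$ of outputs. Suppose that $\A$
outputs an element of $\mathcal G$ with probability at least $\alpha$ on every $f$ whose
distribution is within $\ell^1$-distance $\eta$ of $p$. Then $\A'$ does so on $p$ with
probability at least $\alpha-1/12$.
\end{proposition}

\begin{proof}
Keep one register for each seed, initially in the state $\ket0\ket0$. To answer a query at
$s$, apply the purified oracle $U$ to register $s$, apply $O_i$ controlled on its symbol
$i$, and apply $U^\dagger$. With controlled swaps, this takes two queries even when $s$ is
in superposition. After a change of basis by $U^{\otimes N}$, the registers start in
independent purifications of $p$ and are used only as controls. So we exactly simulate $\A$
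on a function whose values are independent samples from $p$. Its distribution $\hat p$
satisfies $\Ex\nrm{\hat p-p}_1\le\sum_i\sqrt{p_i/N}\le\sqrt{n/N}\le\eta/12$. The claim
follows from Markov's inequality.
\end{proof}

\section{Graph and hypergraph properties}\label{apx:graphs}

For a table $x\colon S^k\to[n]$ and $\pi\in\Sym(S)$, write
$x^\pi(s_1,\dots,s_k)=x(\pi(s_1),\dots,\pi(s_k))$.

\begin{corollary}\label{cor:graphs}
Fix $k\ge1$. Let $F$ be a partial Boolean function on such tables whose domain and values
are invariant under $x\mapsto x^\pi$. Then $R(F)=O_k(Q(F)^{2k})$, where a query reads one
entry of $x$. In particular, graph properties in the adjacency matrix model satisfy
$R=O(Q^4)$.
\end{corollary}

\begin{proof}
Let $T=Q(F)$. If $2kT>N/4$, read all $N^k=O_k(T^k)$ entries. Otherwise fix $x$, and view
the quantum algorithm running on $x^\pi$ as an algorithm $\A_x$ with $2kT$ discrete queries
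to $\pi$. It writes $\pi(s_1),\dots,\pi(s_k)$ into $k$ dedicated answer registers, looks up
$x$ there, and erases the registers. If one of these registers holds $0$, the lookup does
nothing.

Apply the proof of Theorem~\ref{thm:quadratic} to $\A_x$, with $f$ the identity on $S$ and
$\eta=1/12$. It samples a set $Y$ of $O(k^2T^2)$ seeds, and runs a circuit that depends on
$x$ only through the lookups. The gates of this circuit act on cells in three ways: they
use the contents as controls, they apply linear combinations of permutations of cells and
copies, or they act within the span of $\ket\bot$ and $\ket0\ket0$. So no cell ever holds a
seed outside $Y$. The $k$ answer registers are changed only by gates $O_y$ with $y$ taken
from a cell. They therefore only hold $0$ or elements of $Y$.

Given the samples, the output distribution thus depends only on the restriction of $x$ to
$Y^k$. A classical algorithm reads these $O_k(T^{2k})$ entries and samples the output. It
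is correct with probability at least $7/12$, and a constant number of repetitions completes
the proof.
\end{proof}

\end{document}
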